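# Confidence regions for images under sequentially chosen Radon measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

Uniform confidence bands in tomography are wider than pointwise intervals by a power of the logarithm of the sample size. We ask whether a scanner that chooses each ray in the light of earlier measurements can avoid this factor. We observe, with Gaussian noise, $n$ integrals of a function over $k$-dimensional planes in $\mathbb R^N$, $1\le k<N$. The function is supported in the unit ball and lies in a known ball of the Sobolev space $W^{m,q}$, where $1<q<\infty$ and $\beta=m-N/q>0$. Put $r=\beta/(2\beta+N+k)$. For designs chosen in advance, the optimal width has order $(\log n/n)^r$. For sequential designs we prove that it has order $n^{-r}$ if $q<2N/k$, and order $(\log n/n)^r$ if $q>2N/k$. In planar computerized tomography, the logarithm can therefore be removed for $q<4$ but not for $q>4$. The critical case $q=2N/k$ remains open.

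*Key words:* Adaptive sensing, Confidence bands, Minimax rates, Radon transform, Sequential design

*AMS subject classification:* Primary 62G15; Secondary 62L05, 44A12.

## 1 Introduction

Tomography recovers the interior of an object from its integrals along lines or planes. Every measurement has a price, which in computerized tomography (CT) is a dose of radiation. It is therefore tempting to direct later rays at places where earlier ones suggest that something is to be found. However, a ray cannot examine a point by itself, since it also records everything else on its way.

The statistical theory of tomography mostly takes the distribution of the rays as given. Rates of convergence were obtained by Johnstone and Silverman (1990), Korostelev and Tsybakov (1993) and Cavalier (2001), and multiscale tests by Proksch et al. (2018). Numerical methods for choosing the rays are developed in Burger et al. (2021) and Juditsky et al. (2023).

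Our starting point is the work of Bissantz et al. (2014), who constructed uniform confidence bands over $L^2$-Sobolev balls for a white noise model and for the parallel-beam design. The width of their bands contains a logarithm, which comes from the maximum of the backprojected noise. Yet a function in their class can have only a bounded number of peaks as high as the band and as narrow as the bandwidth. Is the logarithm a feature of tomography, or only of designs chosen in advance?

Related questions have been studied for other measurements. For point evaluations of a function in a Besov ball, Bull (2013, Theorem 7) showed that sequential designs gain at most a logarithmic factor in the sup-norm. Arias-Castro et al. (2013) proved a similar limitation for estimating a sparse vector. If the coordinates of such a vector can be sampled separately, the logarithm of the dimension can indeed be saved by successively discarding coordinates (Haupt et al., 2011; Malloy and Nowak, 2014). Davenport et al. (2016) gave lower bounds for Fourier and related measurements, with tomography as one motivation. These results do not decide our question. In particular, discarding half of the pixels may save nothing, because nearly all rays can still meet the other half.

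We show that the answer depends on the integrability exponent $q$ of the Sobolev class. For integrals over $k$-planes in $\mathbb R^N$ with Gaussian noise and a known class, the logarithm can be removed completely if $q<2N/k$. This includes the classes of Bissantz et al. (2014) in every dimension. If $q>2N/k$, sequential designs gain at most a constant factor. We are not aware of an earlier result of either kind.

A heuristic explains the threshold. At resolution $\delta$, a function of smoothness $m$ in $L^q$ can carry a peak of height $\delta^{m-N/q}$ on one pixel, together with a background of height $\delta^m$ and random signs on all pixels. Summed over the $\delta^{-k}$ pixels of a plane, the background has size $\delta^{m-k/2}$. It dominates the peak precisely when $q>2N/k$.

Section 2 introduces the model. Section 3 describes the sequential procedure and states the main result, Theorem 4. Section 4 treats the search problem behind the lower bounds, and Section 5 contains the proofs. We write $\|x\|$ for the Euclidean norm, $B_\rho(x)$ for an open ball, $|\cdot|$ for the measure of a set and $\#$ for its cardinality. Constants $c,C>0$ may change from line to line and depend only on the fixed parameters of the model.

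## 2 The Radon transform and the sequential regression model

### 2.1 Radon transform

Let $1\le k\le N-1$ and $d=N-k$. Let $\mathbb V$ be the set of $N\times d$ matrices with orthonormal columns, with its rotation invariant probability measure $ds$. We call $s\in\mathbb V$ a *view*. On $\mathcal Z=\mathbb V\times\mathbb R^d$, equipped with $ds\,du$, define
$$Rf(s,u)=\int_{\{x:\ s^Tx=u\}}f ,$$
where the integral is taken with respect to $k$-dimensional Lebesgue measure. This is the classical Radon transform for $k=N-1$ and the X-ray transform for $k=1$.

For $1<q<\infty$, $m>N/q$ and $L>0$, let
$$\mathcal W=\{f:\ \|(I-\Delta)^{m/2}f\|_q\le L,\ \operatorname{supp}f\subset B_1(0)\}.$$
Its elements are continuous. For $q=2$ it is the class $\mathcal W^m_c(\mathbb R^N;L)$ of Bissantz et al. (2014), up to the normalization of $L$. Throughout,
$$\beta=m-\frac Nq,\qquad r=\frac{\beta}{2\beta+N+k}.$$

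### 2.2 Observations under a sequential design

We observe
$$Y_i=Rf(s_i,u_i)+\sigma\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$
with independent standard normal $\varepsilon_i$ and known $\sigma>0$. Let $U$ be an auxiliary random element, independent of the errors. A design is *sequential* if $(s_i,u_i)$ is a measurable function of $U,Y_1,\dots,Y_{i-1}$. It is *nonsequential* if $(s_i,u_i)$ is a function of $U$ alone.

Fix $\alpha\in(0,1)$. Let $\Phi_n^{\rm seq}$ be the infimum of all $h>0$ for which there are a sequential design and an estimator $\hat f$ with
$$\inf_{f\in\mathcal W}P_f\big(f(x)\in[\hat f(x)-h,\hat f(x)+h]\ \ \forall\, x\in B_1(0)\big)\ge1-\alpha. \tag{2}$$
Define $\Phi_n^{\rm non}$ in the same way for nonsequential designs.

## 3 Estimation and uniform confidence regions

### 3.1 Derivation of the estimator

Let $\mathcal Ff(\omega)=\int f(x)e^{i\langle x,\omega\rangle}dx$. Fix a smooth even function $F$, supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. Define
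$$\mathcal F(A_\delta f)(\omega)=F(\delta\|\omega\|)\mathcal Ff(\omega),\qquad g_\delta=A_\delta f-A_{2\delta}f .$$
With $c_*=(2\pi)^{-k}|\mathbb S^{N-1}|/|\mathbb S^{d-1}|$, define kernels on $\mathbb R^d$ by
$$\mathcal FK(t)=c_*\|t\|^kF(\|t\|),\qquad \mathcal F\tilde K(t)=c_*\|t\|^k\big(F(\|t\|)-F(2\|t\|)\big).$$
Both are bounded and square integrable, and $\tilde K$ is a Schwartz function. Put $K_\delta=\delta^{-N}K(\cdot/\delta)$ and $\tilde K_\delta=\delta^{-N}\tilde K(\cdot/\delta)$. The projection theorem $\mathcal F(Rf(s,\cdot))(t)=\mathcal Ff(st)$ and polar coordinates give the filtered backprojection formulas (cf. Natterer, 1986)
$$A_\delta f(x)=\int_{\mathbb V}\big(K_\delta*Rf(s,\cdot)\big)(s^Tx)\,ds,\qquad g_\delta(x)=\int_{\mathbb V}G(s,s^Tx)\,ds, \tag{3}$$
where $G(s,\cdot)=\tilde K_\delta*Rf(s,\cdot)$. These functions are band-limited, so it suffices to estimate them on the grid $\Gamma_\delta=\delta\mathbb Z^N\cap B_2(0)$ and to interpolate; see (8) below.

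We use backprojection with a restricted field of view. Let $P(s)\subset\mathbb R^d$ be the sections of a measurable subset of $\mathcal Z$, with $0<|P(s)|\le V$ for all $s$. Draw $\nu$ independent pairs, with $s_i$ uniform on $\mathbb V$ and $u_i$ uniform on $P(s_i)$, and put
$$\hat g_y=\frac1\nu\sum_{i=1}^\nu|P(s_i)|\,K_\delta(s_i^Ty-u_i)\,Y_i. \tag{4}$$

**Lemma 1.** *For $f\in\mathcal W$, $y\in\mathbb R^N$ and $0<\delta,\lambda\le1$, the estimator (4) has mean $\int_{\mathbb V}\int_{P(s)}K_\delta(s^Ty-u)Rf(s,u)\,du\,ds$, and*
$$P_f\big(|\hat g_y-E_f\hat g_y|>\lambda\big)\le2\exp\big(-c\,\nu\lambda^2\delta^{N+k}/V\big).$$
*The same holds with $\tilde K$ in place of $K$.*

A union bound over $\Gamma_\delta$ costs a factor $\log(1/\delta)$ in the sample size. This is harmless if $V$ is a positive power of $\delta$. We therefore look for a set that contains all peaks of $g_\delta$ and has small projections in all views.

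### 3.2 Choice of the field of view

Screening will only show that a candidate point projects into a small set for some fraction of the views, and these views depend on the point. The next lemma shows that this suffices. It is a discrete form of the $L^2$ argument for Marstrand's projection theorem (Kaufman, 1968), and its proof follows the method of Córdoba (1977).

**Lemma 2.** *Let $X\subset B_2(0)\subset\mathbb R^N$ be finite, $E\subset\mathcal Z$ measurable, $0<\rho\le1/2$ and $\vartheta>0$. Suppose that for each $y\in X$ we have $\{s\}\times B_\rho(s^Ty)\subset E$ for a set of views $s$ of measure at least $\vartheta$. Then for every $s_0\in\mathbb V$,*
$$\Big|\bigcup_{y\in X}B_\rho(s_0^Ty)\Big|\le C\vartheta^{-2}|E|\log(1/\rho).$$

For the rest of this subsection let $2\le q<2N/k$, and put
$$\kappa=\frac{2N}q-k\in(0,d],\qquad\eta=\frac\kappa{d+6},\qquad\rho=\delta^{1-\eta}.$$
We aim at the accuracy $\lambda=\delta^\beta/D$, where $2\le D\le\delta^{-\eta}$. Since $Rf$ is bounded uniformly over $\mathcal W$, we have $\|G\|_\infty\le C_0\delta^{-k}$. A *level* is an integer $a\ge1$ with $2^a\lambda\le C_0\delta^{-k}$. There are $O(\log(1/\delta))$ levels. They are needed because a peak may be visible in only a few views, in which it then has a large amplitude.

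A *probe* at $(s,v)\in\mathcal Z$ draws $w$ from the density $|\tilde K|/\|\tilde K\|_1$, takes one observation $Y$ at $(s,v-\delta w)$, and returns $\delta^{-k}\|\tilde K\|_1\operatorname{sgn}(\tilde K(w))Y$. It has mean $G(s,v)$ and is sub-Gaussian with parameter $C\delta^{-k}$. Hence for each level there is a positive integer
$$\nu_a\le C\delta^{-2k}4^{-a}\lambda^{-2}$$
such that, for all $i\ge1$, the average of $i\nu_a$ probes misses $G(s,v)$ by $2^a\lambda/4$ or more with probability at most $4^{-i}$.

The *test of level $a$* at $(s,v)$ computes such averages from fresh probes for $i=1,\dots,I$, where $I=\lceil\log^2(1/\delta)\rceil$. It stops as soon as an average has modulus below $\frac34 2^a\lambda$. If this never happens, it *flags* $(s,v)$. This is a variant of the sequential thresholding of Malloy and Nowak (2014).

Let $\Omega=\delta\mathbb Z^d\cap B_3(0)$ and $Q=\lceil(N+2)/\eta\rceil$, and let $C_1$ be a large constant. The procedure has three steps.

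1. For each level $a$, draw $n_a=\lceil C_1a^22^a\log D\rceil$ independent uniform views. In each of these views $s$, run the test of level $a$ at $(s,v)$ for every $v\in\Omega$.
2. Let $\hat X$ consist of those $y\in\Gamma_\delta$ for which, at some level, at least $Q$ of the views $s$ have a flagged $v$ with $\|v-s^Ty\|\le\rho$.
3. Put $\hat g_y=0$ for $y\notin\hat X$. For $y\in\hat X$, compute (4) from one new sample, using the kernel $\tilde K$ and
$$P(s)=\bigcup_{y'\in\hat X}B_\rho(s^Ty'),\qquad\nu=\lceil\lambda^{-2}\delta^{-N-k}\rceil .$$

Let $\hat g$ be obtained from the values $\hat g_y$ by interpolation, as in (8).

**Proposition 3.** *Let $2\le q<2N/k$, and let $C_1$ be sufficiently large. There is $\delta_*>0$ such that the following holds for $\delta\le\delta_*$, $2\le D\le\delta^{-\eta}$ and $f\in\mathcal W$. The expected number of observations is at most $C\lambda^{-2}\delta^{-N-k}\log D$, and*
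$$P_f\big(\|\hat g-g_\delta\|_\infty>C\lambda\big)\le1/D .$$

### 3.3 Optimal width of uniform confidence bands

**Theorem 4.** *Consider model (1) with fixed $1\le k\le N-1$, $1<q<\infty$, $m>N/q$, $L,\sigma>0$ and $\alpha\in(0,1)$. As $n\to\infty$:*

*a. $\Phi_n^{\rm non}\asymp(\log n/n)^r$.*

*b. If $q<2N/k$, then $\Phi_n^{\rm seq}\asymp n^{-r}$.*

*c. If $q>2N/k$, then $\Phi_n^{\rm seq}\asymp(\log n/n)^r$.*

**Remarks**

1. Part a is the expected benchmark. For $q=2$ and $k=N-1$, it is the order obtained by balancing the bias bound and the maximal deviation in Bissantz et al. (2014), with noise level $n^{-1/2}$. The new statements are b and c.
2. The threshold is $4$ for lines in the plane, $3$ for planes in space and $6$ for lines in space. For fixed $\beta$, the rate in part a does not depend on $q$, so nonsequential designs show no trace of the threshold.
3. The procedure uses $m,q,L$ and $\sigma$. The bands are conservative, and we do not optimize their constants.
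4. The lower bounds hold for every $\alpha$, so they also apply to data-dependent widths. For any $\epsilon>0$, a band with uniform coverage $1-\alpha$ has, for some $f\in\mathcal W$, maximal width at least $c_\epsilon$ times the stated rate with probability at least $1-\alpha-\epsilon$.
5. For $q=2N/k$ the proofs give only $cn^{-r}\le\Phi_n^{\rm seq}\le C(\log n/n)^r$. We do not know the correct order in this case.

## 4 A discrete search model

Let $\mathcal X$ be a set of $M$ pixels, and let $\mathcal L$ be a family of subsets of $\mathcal X$, each of cardinality at most $S$. We observe
$$Y_i=\langle\psi_i,\theta\rangle+\varepsilon_i,\qquad|\psi_i(x)|\le\mu\,1\{x\in\ell_i\},\qquad i=1,\dots,n. \tag{5}$$
Here $\psi_i\in\mathbb R^{\mathcal X}$ and $\ell_i\in\mathcal L$ are measurable functions of $U,Y_1,\dots,Y_{i-1}$. Let $\gamma>0$, and let $\xi$ be a standard normal vector in $\mathbb R^{\mathcal X}$, independent of $U$ and the errors. Write $P_0$ for the law of $(U,Y_1,\dots,Y_n)$ when $\theta=\gamma\xi$, and $P_x$ for its law when $\theta=e_x+\gamma\xi$, with $e_x$ the unit vector at $x$. A spike on a Gaussian background was used by Price and Woodruff (2013) to bound the number of unconstrained adaptive measurements. Here we need to understand how the background interacts with the constraint in (5).

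In Section 5.4 we extend the likelihood ratios of $P_x$ with respect to $P_0$ after $0,1,\dots,n$ observations to a continuous $P_0$-martingale $\Lambda_x(t)$, $0\le t\le n$. For $H>1$, let $\tau_x$ be the first time at which it reaches $H$, with $\tau_x=\infty$ if it never does. Put
$$Z_\ell(t)=\sum_{x\in\ell}\Lambda_x(t\wedge\tau_x).$$
This is a truncated, unnormalized posterior weight of $\ell$. The first lemma shows that a sequential design can profit only by finding sets of large weight.

**Lemma 5.** *For every estimator $\hat x$ with values in $\mathcal X$,*
$$\frac1M\sum_xP_x(\hat x=x)\le\frac HM+\frac1{\log H}\Big(1+\frac{\mu^2}M\sum_{i=1}^nE_0Z_{\ell_i}(i-1)\Big).$$

The second lemma is the main step towards Theorem 4c. It shows that if $\gamma\sqrt S$ is large enough, no design can produce such a set.

**Lemma 6.** *For every $p\ge2$ there is $C_p$, depending only on $p$, such that for every design in (5),*
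$$E_0\max_{\ell\in\mathcal L}\sup_{t\le n}Z_\ell(t)\le S+C_p(\#\mathcal L)^{1/p}H\gamma^{-1}\sqrt S\,\log(2n).$$

## 5 Proofs

We first collect three standard facts, for $f\in\mathcal W$ and $0<\delta\le1$.

(i) The embeddings of the Sobolev space into $B^m_{q,\infty}$ and $B^\beta_{\infty,\infty}$ (Triebel, 1983, Chapter 2) give
$$\|f\|_\infty+\|Rf\|_\infty\le C,\qquad\|g_\delta\|_q\le C\delta^m,\qquad\|f-A_\delta f\|_\infty\le C\delta^\beta. \tag{6}$$
If $q<2$, Sobolev's embedding places $\mathcal W$ in the class with parameters $(\beta+N/2,2,CL)$ in place of $(m,q,L)$. That class has the same $\beta$.

(ii) The operator $A_\delta$ is convolution with a rescaled Schwartz function. Hence $|A_\delta f(x)|+|g_\delta(x)|\le C_p(\delta/\|x\|)^p$ for $\|x\|\ge2$ and every $p$. Together with Hölder's inequality on $B_2(0)$, this gives $\|g_\delta\|_2\le C\delta^m$ if $q\ge2$.

(iii) Let $g$ be a Schwartz function on $\mathbb R^j$ with spectrum in $\{\|\omega\|\le1/\delta\}$. Fix a real Schwartz function $\chi$ whose Fourier transform equals one on the unit ball and is supported in $(-\pi,\pi)^j$. Then, for $1\le p<\infty$,
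$$g(x)=\sum_{y\in\delta\mathbb Z^j}g(y)\chi\Big(\frac{x-y}\delta\Big),\qquad\delta^j\sum_{y\in\delta\mathbb Z^j}|g(y)|^p\le C_p\|g\|_p^p. \tag{7}$$
The identity follows from Poisson summation. The inequality follows from $g=g*\delta^{-j}\chi(\cdot/\delta)$ and Jensen's inequality.

By (ii) and (iii), if $g$ is $A_\delta f$ or $g_\delta$, then
$$\hat g=\sum_{y\in\Gamma_\delta}\hat g_y\,\chi\Big(\frac{\cdot-y}\delta\Big)\quad\text{satisfies}\quad\|\hat g-g\|_\infty\le C\max_{y\in\Gamma_\delta}|\hat g_y-g(y)|+C\delta^{\beta+1}. \tag{8}$$

### 5.1 Proof of Lemma 1

The formula for the mean is immediate. By (6), $E(|Y_i|^j\mid s_i,u_i)\le j!\,C^j$. For $j\ge2$, the $j$th absolute moment of a summand in (4) is therefore at most
$$j!\,C^j\,(V\|K_\delta\|_\infty)^{j-2}\,V\|K_\delta\|_2^2 .$$
Here $\|K_\delta\|_\infty\le C\delta^{-N}$ and $\|K_\delta\|_2^2\le C\delta^{-N-k}$. Bernstein's inequality bounds the probability in question by
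$$2\exp\Big(-\frac{c\nu\lambda^2}{V\delta^{-N-k}+\lambda V\delta^{-N}}\Big).$$
The first term in the denominator dominates because $\lambda,\delta\le1$. The proof for $\tilde K$ is the same. $\square$

### 5.2 Proof of Lemma 2

Choose a maximal collection $y_1,\dots,y_l\in X$ whose projections $s_0^Ty_i$ are $\rho$-separated. The union in the lemma has volume at most $Cl\rho^d$. The sets $T_i=\{(s,u):\|u-s^Ty_i\|<\rho\}$ satisfy $|T_i\cap E|\ge c\vartheta\rho^d$.

For a unit vector $e$ and uniform $s$, the vector $s^Te$ has density proportional to $(1-\|z\|^2)^{(k-2)/2}$ on the unit ball of $\mathbb R^d$. Thus $P(\|s^Te\|\le t)\le Ct^d$ for all $t>0$. For $i\ne j$ it follows that
$$|T_i\cap T_j|\le C\rho^d\Big(\frac\rho{\|y_i-y_j\|}\Big)^d\le C\rho^d\Big(\frac\rho{\|s_0^Ty_i-s_0^Ty_j\|}\Big)^d .$$
At most $C2^{bd}$ of the projections lie within $2^b\rho$ of a given one, and all lie in $B_2(0)$. Summing over dyadic shells gives $\sum_j|T_i\cap T_j|\le C\rho^d\log(1/\rho)$. By the Cauchy–Schwarz inequality,
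$$(c\,l\vartheta\rho^d)^2\le\Big(\int_E\sum_i1_{T_i}\Big)^2\le|E|\sum_{i,j}|T_i\cap T_j|\le C|E|\,l\rho^d\log(1/\rho).$$
This is the required bound for $l\rho^d$. $\square$

### 5.3 Proof of Proposition 3

All estimates below are uniform in $f$ and $D$, and $\delta$ is sufficiently small. Note that $\lambda\ge\delta^{\beta+1}$.

*Step 1: few planes have a large value.* By Plancherel's theorem, the projection theorem, polar coordinates and (ii),
$$\int_{\mathcal Z}G^2\le C\delta^{-k}\|g_\delta\|_2^2\le C\delta^{2m-k}=C\lambda^2D^2\delta^\kappa\le C\lambda^2\delta^{\kappa-2\eta}.$$
Let $\Omega_a(s)=\{v\in\Omega:|G(s,v)|>2^{a-1}\lambda\}$. Applying (7) to $G(s,\cdot)$, we obtain
$$\int_{\mathbb V}\#\Omega_a(s)\,ds\le C4^{-a}\delta^{-d+\kappa-2\eta}. \tag{9}$$

*Step 2: the number of observations.* Consider a test of level $a$ at $(s,v)$. It never uses more than $I^2\nu_a$ observations. If $|G(s,v)|\ge2^a\lambda$, it flags with probability at least $1-\sum_i4^{-i}\ge2/3$. If $v\in\Omega\setminus\Omega_a(s)$, it survives round $i$ with probability at most $4^{-i}$. In that case it flags with probability at most $4^{-I}$, and its expected cost is at most $\nu_a\sum_ii4^{1-i}\le2\nu_a$.

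Since $\kappa>2\eta$, (9) shows that the screening has expected cost at most
$$C\sum_an_a\nu_a\delta^{-d}\big(1+I^2\delta^{\kappa-2\eta}\big)\le C\lambda^{-2}\delta^{-N-k}\log D\sum_{a\ge1}a^22^{-a}.$$
The final backprojection adds at most $\nu$ observations. This proves the first assertion.

*Step 3: all peaks are retained.* For $\|u\|\le2$ put
$$G^*(s,u)=\max\{|G(s,v)|:v\in\Omega,\ \|v-u\|\le\rho\}.$$
In the expansion (7) of $G(s,u)$, the terms with $\|v-u\|>\rho$ contribute $O(\delta^{-k+\eta p})$ for every $p$. Hence $|G(s,u)|\le C_2G^*(s,u)+\lambda$ for a constant $C_2$.

For $y\in\Gamma_\delta$, let $\pi_a(y)$ be the measure of the set of views with $G^*(s,s^Ty)\ge2^a\lambda$. By (3),
$$|g_\delta(y)|\le\lambda+2C_2\lambda+2C_2\lambda\sum_a2^a\pi_a(y).$$
Call $y$ a *peak* if $|g_\delta(y)|>(1+6C_2)\lambda$. Since $\sum a^{-2}<2$, every peak has a level $a$ with $\pi_a(y)\ge a^{-2}2^{-a}$.

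At this level, the number of views with a flag within $\rho$ of $s^Ty$ is binomial, with mean at least $\frac23C_1\log D$. For large $C_1$ the mean is at least $2Q$, and Chernoff's bound gives $P_f(y\notin\hat X)\le D^{-C_1/12}$. By (6) and (7), the number of peaks is at most $C\delta^{mq-N}\lambda^{-q}=CD^q$. As $D\ge2$, we can choose $C_1$ so large that $\hat X$ contains all peaks with probability at least $1-1/(2D)$.

*Step 4: the field of view is small.* The number of tests is bounded by a power of $1/\delta$, while $4^{-I}$ is smaller than every power of $\delta$. So, with probability $1-O(\delta)$, every pair $(s,v)$ flagged at a level $a$ satisfies $v\in\Omega_a(s)$.

Let $\vartheta_a(y)$ be the measure of the set of views with $\operatorname{dist}(s^Ty,\Omega_a(s))\le\rho$. Define the deterministic sets
$$X_a=\{y\in\Gamma_\delta:\vartheta_a(y)\ge\delta^\eta/n_a\}.$$
For $y\in\Gamma_\delta\setminus X_a$, the probability that $Q$ or more of the $n_a$ views have this property is at most $(n_a\vartheta_a(y))^Q\le\delta^{N+2}$. A union bound over $y$ and $a$ shows that $\hat X\subset\bigcup_aX_a$ with probability $1-O(\delta)$.

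Apply Lemma 2 to $X_a$, with $\vartheta=\delta^\eta/n_a$ and
$$E_a=\{(s,u):\operatorname{dist}(u,\Omega_a(s))\le2\rho\}.$$
By (9) and the choice of $n_a$,
$$|E_a|\le C4^{-a}\delta^{\kappa-(d+2)\eta},\qquad\vartheta^{-2}\le C4^a\delta^{-2\eta}\log^6(1/\delta).$$
The powers of $4$ cancel. Summing over the levels and using $\kappa=(d+6)\eta$, we find that with probability $1-O(\delta)$,
$$\sup_s|P(s)|\le C\delta^{2\eta}\log^8(1/\delta)\le\delta^\eta. \tag{10}$$

*Step 5: the final estimate.* Condition on the screening data, and suppose that (10) holds and that $\hat X$ contains all peaks. For $y\in\Gamma_\delta\setminus\hat X$, the error is at most $(1+6C_2)\lambda$. For $y\in\hat X$, the bias is at most
$$\|Rf\|_\infty\int_{\|z\|\ge\rho}|\tilde K_\delta(z)|\,dz\le\lambda ,$$
because $\tilde K$ is a Schwartz function. By Lemma 1 with $V=\delta^\eta$, the stochastic error exceeds $\lambda$ at some $y\in\hat X$ with probability at most $C\delta^{-N}\exp(-c\delta^{-\eta})=O(\delta)$.

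The total exceptional probability is at most $1/(2D)+O(\delta)$. This is at most $1/D$, since $D\le\delta^{-\eta}$ and $\eta<1$. Now apply (8). $\square$

### 5.4 Proof of Lemma 5

We first construct $\Lambda_x$. Let $\Psi_i$ be the matrix with rows $\psi_1^T,\dots,\psi_i^T$. Let $\Sigma_i=\mathrm{Id}+\gamma^2\Psi_i\Psi_i^T$, with lower triangular Cholesky factor $\mathbf T_i$. Then $\mathbf T_i$ is the leading block of $\mathbf T_n$, and it is determined before $Y_i$ is observed. Put $z=\mathbf T_n^{-1}Y$, and let $b_i^T$ be the $i$th row of $\mathbf T_n^{-1}\Psi_n$. The vector $b_i$ is also determined before $Y_i$ is observed.

Given $U$ and $\theta$, the density of the data is $\prod_i\phi(Y_i-\langle\psi_i,\theta\rangle)$, where $\phi$ is the standard normal density. At a fixed data vector the $\psi_i$ are fixed. Integrating out $\xi$ therefore gives, under $P_x$, the density
$$\prod_{i=1}^n(\mathbf T_n)_{ii}^{-1}\,\phi\big(z_i-b_i(x)\big).$$
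Under $P_0$ the same holds with $b_i(x)$ replaced by zero. So, given the past, $z_i$ is $\mathcal N(b_i(x),1)$ under $P_x$ and $\mathcal N(0,1)$ under $P_0$.

We have $\sum_{j\le i}b_jb_j^T=\Psi_i^T\Sigma_i^{-1}\Psi_i$. This matrix is bounded above both by $\gamma^{-2}\mathrm{Id}$ and by $\Psi_i^T\Psi_i$. Hence, on every sample path and for all $w\in\mathbb R^{\mathcal X}$, $x\in\mathcal X$ and $i\le n$,
$$\sum_{j\le n}\langle b_j,w\rangle^2\le\gamma^{-2}\|w\|^2,\qquad\sum_{j\le i}b_j(x)^2\le\sum_{j\le i}\psi_j(x)^2. \tag{11}$$

Interpolate the partial sums of the $z_i$ by independent Brownian bridges, which the design and the estimator ignore. Under $P_0$ this gives a Brownian motion $W$, independent of $U$, with $W_i-W_{i-1}=z_i$. We use the filtration generated by $U$ and $W$. Write $b_t=b_{\lceil t\rceil}$ and set
$$\Lambda_x(t)=\exp\Big(\int_0^tb_v(x)\,dW_v-\frac12\int_0^tb_v(x)^2\,dv\Big).$$
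By (11), $\|b_t\|\le\gamma^{-1}$, so $\Lambda_x$ is a continuous $P_0$-martingale. Moreover $dP_x=\Lambda_x(n)\,dP_0$.

We turn to the lemma. First,
$$\sum_xP_x(\hat x=x,\ \tau_x=\infty)\le H\sum_xP_0(\hat x=x)=H.$$
Next put $\tau=\tau_x\wedge n$. Since $y\log y\ge-1$, Girsanov's theorem gives
$$P_x(\tau_x\le n)\log H-1\le E_0\big[\Lambda_x(\tau)\log\Lambda_x(\tau)\big]=\frac12E_x\int_0^\tau b_t(x)^2\,dt .$$
By (5) and the second inequality in (11), with $i=\lceil\tau\rceil$, the integral is at most
$$\mu^2\sum_{i=1}^n1\{x\in\ell_i,\ \tau_x>i-1\}.$$
The $i$th event is determined at time $i-1$. Its $P_x$-probability is thus at most $E_0[1\{x\in\ell_i\}\Lambda_x((i-1)\wedge\tau_x)]$. Summing over $x$ proves the lemma. $\square$

### 5.5 Proof of Lemma 6

Fix $\ell\in\mathcal L$. Define $w(t)\in\mathbb R^{\mathcal X}$ by $w_x(t)=0$ for $x\notin\ell$ and
$$w_x(t)=\Lambda_x(t)1\{t<\tau_x\}=\Lambda_x(t\wedge\tau_x)-H\,1\{t\ge\tau_x\},\qquad x\in\ell .$$
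Then $Z_\ell(t)=\#\ell+\int_0^t\langle b_v,w(v)\rangle\,dW_v$. The Burkholder–Davis–Gundy inequality (Revuz and Yor, 1999, Chapter IV) gives
$$\Big\|\sup_{t\le n}|Z_\ell(t)-\#\ell|\Big\|_{L^p}\le C_p\Big\|\Big(\int_0^n\langle b_t,w(t)\rangle^2dt\Big)^{1/2}\Big\|_{L^p}, \tag{12}$$
with norms taken under $P_0$. The first inequality in (11) does not apply directly, because $w(t)$ changes with time. We use a dyadic decomposition, as in the Rademacher–Menshov theorem.

For any deterministic non-overlapping intervals $[t_i,t_i']\subset[0,n]$,
$$\Big\|\sum_i\|w(t_i')-w(t_i)\|^2\Big\|_{L^{p/2}}\le C_pH^2S. \tag{13}$$
Indeed, $\Lambda_x(\cdot\wedge\tau_x)$ is a martingale with values in $[0,H]$. By the square function inequality (Burkholder, 1973), the sum of its squared increments has $L^{p/2}$-norm at most $C_pH^2$. The term $H1\{t\ge\tau_x\}$ jumps at most once. Minkowski's inequality over $x\in\ell$ now gives (13).

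Let $J$ be the least integer with $2^J>n$, and put $[t]_j=2^j\lfloor t/2^j\rfloor$. For $t\le n$,
$$w(t)=w(0)+\sum_{j=0}^{J-1}\big(w([t]_j)-w([t]_{j+1})\big)+\big(w(t)-w([t]_0)\big).$$
We bound $\int_0^n\langle b_t,\cdot\,\rangle^2dt$ for each of these $J+2$ terms.

- For $w(0)$, (11) gives the bound $\gamma^{-2}S$.
- Consider the $j$th difference on a dyadic interval of length $2^{j+1}$. It vanishes on the left half. On the right half it is constant, and equals the increment of $w$ over the left half. Since (11) holds pathwise for all vectors, it applies to this random increment. The integral is thus at most $\gamma^{-2}$ times a sum of the form in (13).
- For the last term, $\|b_t\|\le\gamma^{-1}$ gives the bound $\gamma^{-2}\int_0^1\sum_{i=0}^{n-1}\|w(i+v)-w(i)\|^2dv$. For each $v$, the sum is again of the form in (13).

By the triangle inequality, the right side of (12) is at most $C_p(J+2)H\gamma^{-1}\sqrt S$. The lemma follows from the bound $E\max_\ell|V_\ell|\le(\#\mathcal L)^{1/p}\max_\ell\|V_\ell\|_{L^p}$, valid for any random variables $V_\ell$. $\square$

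### 5.6 Proof of Theorem 4

*Upper bounds in a and c.* Use (4) with $\nu=n$ and $P(s)=B_1(0)$. It is unbiased for $A_\delta f(y)$, since $Rf(s,u)=0$ for $\|u\|\ge1$. Take $\delta=(\log n/n)^{1/(2\beta+N+k)}$ and $\lambda=C'\delta^\beta$. If $C'$ is large, Lemma 1 and a union bound show that all errors on $\Gamma_\delta$ are at most $\lambda$, with probability tending to one uniformly over $\mathcal W$. By (6) and (8),
$$\Phi_n^{\rm seq}\le\Phi_n^{\rm non}\le C(\log n/n)^r .$$

*Upper bound in b.* By (i) we may assume $q\ge2$. Define $\delta_0$ by $\delta_0^{-(2\beta+N+k)}=c_1n$, where $c_1>0$ is chosen below. Put $h=\delta_0^\beta$ and $\delta_j=2^j\delta_0$, and let $J$ be the least integer with $2^J\ge\log(1/\delta_0)$. Then
$$f=A_{\delta_J}f+\sum_{j=0}^{J-1}g_{\delta_j}+(f-A_{\delta_0}f),$$
and the last term is $O(h)$ by (6).

Estimate $A_{\delta_J}f$ as in the previous paragraph, from $\lceil c_1n\rceil$ observations. By Lemma 1 with $\lambda=h$ and by (8), the error is $O(h)$, except with probability at most
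$$C\delta_J^{-N}\exp(-c\,2^{J(N+k)})=o(1).$$

Estimate each $g_{\delta_j}$ by Proposition 3, with
$$D_j=\frac8\alpha\,2^{j(\beta+1)},\qquad\lambda_j=\frac{\delta_j^\beta}{D_j}=\frac\alpha8\,2^{-j}h .$$
The proposition applies for large $n$, because $D_j$ and $\delta_j/\delta_0$ are bounded by powers of $\log n$. The errors sum to $O(h)$, except with probability at most $\sum_j1/D_j\le\alpha/4$.

Since $N+k\ge3$, the expected total number of observations is at most
$$\lceil c_1n\rceil+Cc_1n\sum_{j\ge0}(j+1)2^{-j(N+k-2)}\le Cc_1n ,$$
with $C$ independent of $c_1$. Choose $c_1$ so that this is at most $\alpha n/2$. If the procedure asks for more than $n$ observations, stop and return $\hat f=0$. By Markov's inequality this happens with probability at most $\alpha/2$. Unused observations are ignored. Thus (2) holds for large $n$ with half-width $Ch\asymp n^{-r}$.

*Reduction of the lower bounds to model (5).* Let $\delta=\delta_n\to0$ and $\mathcal X=\delta\mathbb Z^N\cap B_{1/2}(0)$, so that $M\asymp\delta^{-N}$. Fix a smooth $\varphi$ supported in $B_{1/2}(0)$ with $\varphi(0)=1$, and put
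$$f_\theta=c_0\delta^\beta\sum_{x\in\mathcal X}\theta_x\,\varphi\Big(\frac{\cdot-x}\delta\Big).$$
The summands have disjoint supports. For integers $j\ge0$, the $W^{j,q}$-norm of $f_\theta$ is therefore at most $C_jc_0\delta^{m-j}\|\theta\|_q$. Interpolating between $j=0$ and some $j>m$ gives $\|(I-\Delta)^{m/2}f_\theta\|_q\le Cc_0\|\theta\|_q$. Fix $c_0$ so that $f_\theta\in\mathcal W$ whenever $\|\theta\|_q\le3$.

Let $\gamma=(M\,E|\xi_x|^q)^{-1/q}\asymp\delta^{N/q}$. With probability tending to one, $\|\gamma\xi\|_q\le2$ and $\|\gamma\xi\|_\infty\le1/4$. Suppose that (2) holds with $h<c_0\delta^\beta/4$, and let $\hat x$ maximize $\hat f$ over $\mathcal X$. For such $\xi$ and $\theta=e_x+\gamma\xi$, we have $f_\theta\in\mathcal W$, and coverage implies $\hat x=x$. Hence $P_x(\hat x=x)\ge1-\alpha-o(1)$, uniformly in $x$.

After division by $\sigma$, the observations (1) take the form (5), with $\psi_i(x)=\sigma^{-1}Rf_{e_x}(s_i,u_i)$ and $\mu=C\delta^{\beta+k}$. Indeed, $\psi_i(x)=0$ unless $\|u_i\|\le1$ and $\|s_i^Tx-u_i\|\le\delta/2$. We can thus let $\mathcal L$ consist of the sets
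$$\{x\in\mathcal X:\|s^Tx-u\|\le2\delta\},$$
where $s$ and $u$ run through $\delta$-nets of $\mathbb V$ (in the operator norm) and of the closed unit ball. We select $\ell_i$ as a fixed measurable function of $(s_i,u_i)$. Then $\#\mathcal L\le\delta^{-C}$, and we may take $S=C\delta^{-k}$.

Now $\mu^2S/M\asymp\delta^{2\beta+N+k}$, and Lemma 5 yields
$$1-\alpha-o(1)\le\frac HM+\frac{1+C_3\,\zeta\,n\delta^{2\beta+N+k}}{\log H},\qquad\zeta=\frac1S\max_{i\le n}E_0Z_{\ell_i}(i-1). \tag{14}$$
In each case below we choose $H$ and $\delta$ so that (14) fails for large $n$. The optimal half-width is then at least $c_0\delta^\beta/4$.

*Lower bound in b.* For every design and every $q$ we have $\zeta\le H$. Take $H=\exp(4/(1-\alpha))$ and $n\delta^{2\beta+N+k}=1/(C_3H)$. The right side of (14) is at most $(1-\alpha)/2+o(1)$. Hence $\Phi_n^{\rm seq}\ge cn^{-r}$.

*Lower bound in a.* For a nonsequential design, $\ell_i$ is known at time zero, so the martingale property gives $\zeta\le1$. Take $H=\delta^{-1}$ and
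$$n\delta^{2\beta+N+k}=c_2\log n. \tag{15}$$
The right side of (14) is at most $Cc_2+o(1)$, with $C$ independent of $c_2$. A small $c_2$ gives $\Phi_n^{\rm non}\ge c(\log n/n)^r$.

*Lower bound in c.* Let $\eta'=\frac13(k/2-N/q)$, which is positive by assumption. Then $\gamma^{-1}S^{-1/2}\asymp\delta^{3\eta'}$. Take $\delta$ as in (15) and $H=\delta^{-\eta'}$. Fix $p$ so large that $(\#\mathcal L)^{1/p}\le\delta^{-\eta'}$. By Lemma 6, every sequential design satisfies
$$\zeta\le1+C\delta^{\eta'}\log(2n)\le2$$
for large $n$. Moreover, $H/M\to0$ and $\log H\sim\eta'\log n/(2\beta+N+k)$. The right side of (14) is again at most $Cc_2+o(1)$, and a small $c_2$ gives $\Phi_n^{\rm seq}\ge c(\log n/n)^r$. $\square$

## References

ARIAS-CASTRO, E., CANDÈS, E. J. and DAVENPORT, M. A. (2013). On the fundamental limits of adaptive sensing. *IEEE Trans. Inform. Theory*, **59** 472–481.

BISSANTZ, N., HOLZMANN, H. and PROKSCH, K. (2014). Confidence regions for images observed under the Radon transform. *J. Multivariate Anal.*, **128** 86–107.

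BULL, A. D. (2013). Spatially-adaptive sensing in nonparametric regression. *Ann. Statist.*, **41** 41–62. Theorem numbering as in arXiv:1207.0327.

BURGER, M., HAUPTMANN, A., HELIN, T., HYVÖNEN, N. and PUSKA, J.-P. (2021). Sequentially optimized projections in X-ray imaging. *Inverse Problems*, **37** 075006.

BURKHOLDER, D. L. (1973). Distribution function inequalities for martingales. *Ann. Probab.*, **1** 19–42.

CAVALIER, L. (2001). On the problem of local adaptive estimation in tomography. *Bernoulli*, **7** 63–78.

CÓRDOBA, A. (1977). The Kakeya maximal function and the spherical summation multipliers. *Amer. J. Math.*, **99** 1–22.

DAVENPORT, M. A., MASSIMINO, A. K., NEEDELL, D. and WOOLF, T. (2016). Constrained adaptive sensing. *IEEE Trans. Signal Process.*, **64** 5437–5449.

HAUPT, J., CASTRO, R. M. and NOWAK, R. (2011). Distilled sensing: adaptive sampling for sparse detection and estimation. *IEEE Trans. Inform. Theory*, **57** 6222–6235.

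JOHNSTONE, I. M. and SILVERMAN, B. W. (1990). Speed of estimation in positron emission tomography and related inverse problems. *Ann. Statist.*, **18** 251–280.

JUDITSKY, A., NEMIROVSKI, A. and ZIBULEVSKY, M. (2023). Radiation design in computed tomography via convex optimization. Preprint, arXiv:2301.03379.

KAUFMAN, R. (1968). On Hausdorff dimension of projections. *Mathematika*, **15** 153–155.

KOROSTELEV, A. P. and TSYBAKOV, A. B. (1993). *Minimax Theory of Image Reconstruction.* Springer, New York.

MALLOY, M. L. and NOWAK, R. D. (2014). Sequential testing for sparse recovery. *IEEE Trans. Inform. Theory*, **60** 7862–7873.

NATTERER, F. (1986). *The Mathematics of Computerized Tomography.* Teubner, Stuttgart.

PRICE, E. and WOODRUFF, D. P. (2013). Lower bounds for adaptive sparse recovery. In *Proc. 24th ACM–SIAM Symposium on Discrete Algorithms*. arXiv:1205.3518.

PROKSCH, K., WERNER, F. and MUNK, A. (2018). Multiscale scanning in inverse problems. *Ann. Statist.*, **46** 3569–3602.

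REVUZ, D. and YOR, M. (1999). *Continuous Martingales and Brownian Motion.* 3rd ed. Springer, Berlin.

TRIEBEL, H. (1983). *Theory of Function Spaces.* Birkhäuser, Basel.
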